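\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{On the Limits of Pure and (approximate) Strong Stability\\ in Facility Location Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Facility Location game each of $n$ agents connects to one facility, pays for its own connection, and shares the facility's cost in proportion to its weight. Hansen and Telelis proved that $e$-approximate strong equilibria always exist. They left open the existence of pure equilibria for weighted agents, and the efficiency of the weighted metric game.

We prove two sharp thresholds. When every agent has at most two admissible facilities, the threshold for the existence of $\alpha$-approximate strong equilibria is exactly $2$: one can be found in polynomial time for $\alpha=2$, and existence is NP-complete for every fixed rational $\alpha\in[1,2)$. On general networks, the threshold for the convergence of all sequences of coalitional improvements is exactly $e$.

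We then answer the two questions on weighted agents. For any two distinct weights there are metric games without pure equilibria, and metric games with Price of Stability $n-O(1)$. On the other hand, every social optimum of a weighted metric game is a $3$-approximate strong equilibrium, which is tight, and $(1+\sqrt2)$-approximate ones always exist in such games. We also determine their worst-case Price of Anarchy for $\alpha$-approximate strong equilibria exactly, for every $\alpha\ge1$.
\end{abstract}

\section{Introduction}

When selfish agents share the cost of a facility, every agent that leaves raises the payments of those that stay. This may cause further departures, and the network need not settle. We study how far this effect can go in the Facility Location game of Hansen and Telelis~\cite{HT08}. Agent $i$ resides at a node $u_i$ and has a demand weight $w_i$. If it chooses a node $v$ that serves total weight $W(v)$, it pays $w_id(u_i,v)$ for its connection and $w_i\beta_v/W(v)$ towards the installation cost $\beta_v$.

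A configuration is an $\alpha$-approximate strong equilibrium ($\alpha$-SE) if no coalition can reduce the cost of each of its members by a factor greater than $\alpha$. For general network design games the known existence guarantees are logarithmic~\cite{Albers}. For Facility Location, $\alpha=e$ suffices for all networks and all weights~\cite{HT08}. The accompanying counterexample in~\cite{HT08} exhibits improvements by a factor of only $9/8$, so it was unclear whether $e$ reflects the game or the proof.

The weighted game was even less understood. The first open problem of~\cite{HT08} asks whether it has pure Nash equilibria (PNE). The second asks whether the constant bounds on the Price of Stability (PoS) and the strong Price of Anarchy (SPoA) of metric networks survive the introduction of weights.

\paragraph{Summary of Results}
Call a game \emph{two-choice} if each agent has at most two admissible facilities. We show that weighted two-choice games have $2$-SE, computable in polynomial time, and that for every $\alpha<2$ some unweighted two-choice game has no $\alpha$-SE (section~\ref{sec:two}). The lower bound rests on an amplifier: a chain of facilities through which a fixed number of agents dictates the choices of arbitrarily many others. Next we show that improvements by a factor greater than $\alpha$ can cycle for every $\alpha<e$, even with unweighted agents (section~\ref{sec:dyn}). Hence $e$ is the exact threshold for convergence. Both lower bounds use non-metric networks.

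For weighted agents on metric networks, exact and approximate equilibria behave very differently. Four agents with weights $b,1,1,1$ may have no PNE, for any $b>1$. Deciding existence is NP-complete, and among games that have a PNE the worst-case PoS lies between $n-4$ and $n$ for large $n$ (section~\ref{sec:pure}). In contrast, every social optimum is a $3$-SE, some $(1+\sqrt2)$-SE costs at most $\sqrt2$ times the optimum, and the worst-case SPoA is an explicit function of $\alpha$ alone (section~\ref{sec:metric}).

We do not determine the existence threshold for games with unrestricted choices. Our lower bound and~\cite{HT08} place it in $[2,e]$.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
 & In \cite{HT08} & Here\\
\hline
Existence of $\alpha$-SE, two-choice games & $\alpha\ge e$ & iff $\alpha\ge2$\\
Convergence, general networks & $\alpha\ge e$ & iff $\alpha\ge e$\\
\hline
Weighted metric: existence of PNE & open & no; NP-complete\\
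Weighted metric: PoS of PNE & open & $n-O(1)$\\
Weighted metric: existence of $\alpha$-SE & $\alpha\ge e$ & $\alpha\ge1+\sqrt2$\\
Weighted metric: SPoA of $e$-SE & $O(\ln W)$ & $\approx6.48$, tight\\
\hline
\end{tabular}
\caption{Worst-case results. $W$ is the total weight.}
\end{table}

\section{Related Work}

Network design with fair cost sharing originates with Anshelevich et al.~\cite{ADK}. Chen and Roughgarden~\cite{CR} showed that its weighted version can lack pure equilibria, and Harks and Klimm~\cite{HK} characterized the cost functions that guarantee them in weighted congestion games. These negative results allow an agent to share several resources at once, whereas here it shares one. For singleton games with player-specific additive constants, Gairing and Klimm~\cite{GK} gave a counterexample with other cost functions than fair shares. Albers~\cite{Albers} studied approximate strong equilibria in network design. Albers and Lenzner~\cite{AL} showed that optimal single-source undirected networks are $H(n)$-approximate Nash equilibria, and that this harmonic factor is tight. The constant $e$ also appears as a sufficient improvement factor in the local search of Gupta and Levin~\cite{GL} for dynamic covering.

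\paragraph{Facility Location Games}
The closest work is~\cite{HT08} and its sequel~\cite{HT09}. For unweighted metric games they bound the PoS by $2.36$ and the SPoA of $\alpha$-SE by $O(\alpha\ln\alpha)$. Rodrigues, Xavier and Sch\"afer~\cite{RXS} proved non-existence of PNE, NP-hardness, and equality of the prices of stability and anarchy when a player may control several terminals. Our agents control one terminal each. Ma et al.~\cite{Ma} compute PNE for unweighted agents on a line. Cardinal and Hoefer~\cite{CH} and Hoefer~\cite{Hoefer} study a different game, in which agents choose their contributions freely.

Two of our proofs build on known ideas. Theorem~\ref{thm:metric} uses cost scaling and the move that opens one facility and closes several, both from the local search of Charikar and Guha~\cite{CG}. The upper bound of theorem~\ref{thm:spoa} sharpens the argument of~\cite{HT08}, and its two inequalities resemble those in the factor-revealing programs of Jain et al.~\cite{JMMSV}.

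\section{Definitions and Preliminaries}

A game consists of a finite node set $V$, distances $d(u,v)\ge0$, facility costs $\beta_v\ge0$, and $n$ agents with locations $u_i$ and weights $w_i>0$. It is \emph{unweighted} if all weights are $1$, and \emph{metric} if $d$ is a metric. In a profile $s$ agent $i$ chooses $s_i\in V$. We write $W(I)$ for the weight of a set $I$ of agents, $W_s(v)$ for the weight choosing $v$, and $F_s$ for the set of chosen nodes. The \emph{price} of $v\in F_s$ and the \emph{unit cost} of agent $i$ are
\[
p_s(v)=\frac{\beta_v}{W_s(v)},\qquad \pi_i(s)=d(u_i,s_i)+p_s(s_i).
\]
Agent $i$ pays $w_i\pi_i(s)$, and the social cost is $c(s)=\sum_iw_id(u_i,s_i)+\sum_{v\in F_s}\beta_v$. We compare an agent's alternatives by their unit costs throughout.

\begin{definition}
Let $\alpha\ge1$. An \emph{$\alpha$-deviation} from $s$ to $s'$ is a change of strategies by a non-empty coalition $I$ such that $\pi_i(s)>\alpha\pi_i(s')$ for all $i\in I$. A profile is an \emph{$\alpha$-SE} if it admits no $\alpha$-deviation. It is a \emph{PNE} if it admits no $1$-deviation by a single agent.
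\end{definition}

The PoS is the cost of the cheapest PNE divided by the optimum. The SPoA is the cost of the most expensive $\alpha$-SE divided by the optimum. Each is considered only for games that have such an equilibrium.

In non-metric constructions we restrict each agent to a non-empty list of \emph{admissible} facilities. This stays within the model of~\cite{HT08}. Place each agent on a new node of very large facility cost, and make its distances to the inadmissible nodes very large. Once every inadmissible choice costs more than $\alpha$ times every admissible one, the $\alpha$-SE and PNE are those of the restricted game.

\begin{lemma}\label{lem:basic}
(a) If $s$ is not an $\alpha$-SE, it admits an $\alpha$-deviation in which all members move to one node that none of them uses in $s$.

(b) Let $s$ be an $\alpha$-SE, $v$ a node and $S$ a non-empty set of agents for which $v$ is admissible. Then some $i\in S$ satisfies $\pi_i(s)\le\alpha\bigl(d(u_i,v)+\beta_v/W(S)\bigr)$. If not all of $S$ is at $v$, then $i$ can be chosen with $s_i\ne v$.
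\end{lemma}

\begin{proof}
(a) In an $\alpha$-deviation some member moves, say to $v$. Let only the members arriving at $v$ move. The resulting weight at $v$ is at least as large as in the original deviation.

(b) If all of $S$ is at $v$, the price of $v$ is at most $\beta_v/W(S)$. Otherwise let the other members of $S$ move to $v$. The price becomes at most $\beta_v/W(S)$, and one of them does not gain a factor greater than $\alpha$.
\end{proof}

\section{Two Choices per Agent: The Existence Threshold}\label{sec:two}

\begin{theorem}\label{thm:two-ub}
Every weighted two-choice game has a $2$-SE, and one can be computed in polynomial time.
\end{theorem}

\begin{proof}
We assign agents irrevocably in rounds. At the start of a round let $B(v)$ be the weight already assigned to $v$, let $U$ be the set of unassigned agents, and let $U(v)\subseteq U$ be those for which $v$ is admissible. Each $i\in U$ votes for one admissible facility minimizing its optimistic cost
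\[
o_i(v)=d(u_i,v)+\frac{\beta_v}{B(v)+W(U(v))}.
\]
The votes have total weight $W(U)$, and $\sum_vW(U(v))\le2W(U)$. So some $v$ with $U(v)\neq\emptyset$ receives votes of weight at least $W(U(v))/2$. Assign its voters to $v$. The final unit cost of each such voter $i$ is at most $2o_i(v)$.

Suppose that a coalition $I$ moves from the final profile to a facility $v'$. Consider the first round in which a member $i\in I$ was assigned, say to $v$. Every agent at $v'$ after the deviation is counted in $B(v')$ or belongs to $U(v')$ in that round. So the new unit cost of $i$ is at least $o_i(v')\ge o_i(v)$, and $i$ gains a factor of at most $2$. Lemma~\ref{lem:basic}(a) completes the proof.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:two-lb}
For every $\alpha\in[1,2)$ there is an unweighted two-choice game without an $\alpha$-SE.
\end{theorem}

The game consists of a chain and a feedback loop. A signal at the start of the chain fills either all even or all odd facilities. The number of agents per facility grows without bound along the chain. Near its end we can therefore attach a group that is too small to disturb the chain, but large enough to reverse the signal at the start.

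Fix an integer $m\ge3$ such that
\begin{equation}\label{eq:m}
\frac{4m}{2m+1}\cdot\frac{m}{m+1}>\alpha,
\end{equation}
and set
\[
\rho=1+\frac1{2m+1},\qquad N=4m^2,\qquad n_0=m^2(N+2m),
\]
\[
t^*=2m\cdot10^8n_0+1,\qquad T=t^*+2m,\qquad P=\rho^{t^*}.
\]

\paragraph{The chain}
For $1\le t\le T$ there is a facility $f_t$ of cost $2m(N+t)\rho^t$. There are also two \emph{ports}: $a_0$ of cost $100n_0$ and $a_1$ of cost $10n_0$. For $r\le0$, the symbol $f_r$ denotes the port $a_{r\bmod2}$.

For each pair of integers $r<t$ with $t\ge1$, $r\le T$ and $t-r\in\{1,3,\dots,2m-1\}$ there is a \emph{chain group} of $N+t$ agents. Its admissible facilities are $f_r$ and $f_t$ (only $f_r$ if $t>T$), at distance $0$. For $1\le t\le T$, facility $f_t$ is thus admissible for exactly $2m$ chain groups, each of size between $N+t$ and $N+t+2m$. There are $m^2$ groups with $r\le0$, so at most $n_0$ chain agents can use the ports.

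\paragraph{The feedback}
We add a facility $g$ of cost $10^9n_0P$ and three groups:
\begin{center}
\begin{tabular}{c|c|l}
Group & Size & Admissible facilities\\
\hline
$X$ & $10^2n_0$ & $a_0$ and $a_1$, at distance $0$\\
$Y$ & $10^4n_0$ & $g$ at distance $0$, and $a_0$ at distance $1000P$\\
$Z$ & $10^8n_0$ & $g$ and $f_{t^*}$, at distance $0$
\end{tabular}
\end{center}
A profile has \emph{signal} $b\in\{0,1\}$ if $a_b$ is open at a price of at most $1/10$, and no agent of $X\cup Y$ is at $a_{1-b}$.

\begin{lemma}\label{lem:chain}
Let $s$ be an $\alpha$-SE with signal $b$. For each $t\le T$ with $t\equiv b\pmod2$, all chain agents for which $f_t$ is admissible are at $f_t$.
\end{lemma}

\begin{proof}
Let $1\le r\le T$, and suppose that $f_r$ is open and at most $j\ge1$ chain groups have members there. We have $2m\le(N+r)/(2m)$ and $|Z|\le(N+t^*)/(2m)$. So $f_r$ serves at most $j(N+r)(1+1/m)$ agents, including any from $Z$, and
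\begin{equation}\label{eq:price}
p_s(f_r)\ge\frac{2m}{j}\cdot\frac{m}{m+1}\,\rho^r .
\end{equation}
Taking $j=2m$ shows that this price is always at least $3/4$. A chain agent that can use $a_b$ would pay at most $1/10$ there, so it does use it. This proves the claim for $t\le0$.

Let $t\ge1$ and assume the claim for all smaller indices of the same parity. Let $S$ be the union of the $2m$ chain groups of $f_t$, so that $\beta_{f_t}/|S|\le\rho^t$. By lemma~\ref{lem:basic}(b) it suffices to show that any agent of $S$ that is not at $f_t$ pays more than $\alpha\rho^t$. Such an agent is at $f_r$, where $r=t+\tau$ with $\tau$ odd and $|\tau|<2m$.

If $r\le0$, it is at $a_{1-b}$, which serves at most $n_0$ agents, so it pays at least $10$. In this case $t<2m$, and hence $\alpha\rho^t<2e<10$.

If $r\ge1$, the groups that link $r$ to an index smaller than $t$ are absent from $f_r$, by induction. The remaining groups link $r$ to $t,t+2,\dots,r+2m-1$, so there are $j=(2m+1+\tau)/2$ of them. Bernoulli's inequality holds for all integer exponents and gives $\rho^\tau\ge(2m+1+\tau)/(2m+1)$. By (\ref{eq:price}) and (\ref{eq:m}),
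\[
p_s(f_r)\ge\frac{4m}{2m+1+\tau}\cdot\frac{m}{m+1}\,\rho^{\tau}\rho^t
\ge\frac{4m}{2m+1}\cdot\frac{m}{m+1}\,\rho^t>\alpha\rho^t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two-lb}]
Suppose that $s$ is an $\alpha$-SE. We use lemma~\ref{lem:basic}(b) and $\alpha<2$ repeatedly.

\emph{Case 1: no agent of $Z$ is at $g$.} An agent of $Y$ at $g$ would pay at least $10^5P$, whereas $Y$ can gather at $a_0$ for at most $1000P+1/100$ each. So all of $Y$ is at $a_0$, whose price is at most $1/100$. An agent of $X$ at $a_1$ would pay at least $10/101$, so there is none. Thus $s$ has signal $0$.

Since $t^*$ is odd and $t^*+2m-1\le T$, lemma~\ref{lem:chain} shows that no chain agent is at $f_{t^*}$. Each agent of $Z$ therefore pays $2m(N+t^*)P/|Z|\ge4m^2P\ge36P$. Together they could pay $10P$ each at $g$, a contradiction.

\emph{Case 2: some agent of $Z$ is at $g$.} We first show that $p_s(g)\le40P$. If all of $Z$ is at $g$, then $p_s(g)\le10P$. Otherwise lemma~\ref{lem:basic}(b), applied to $Z$ and $g$, gives $p_s(f_{t^*})\le20P$. An agent of $Z$ at $g$ could move to $f_{t^*}$, so $p_s(g)\le40P$.

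It follows that no agent of $Y$ is at $a_0$, where it would pay at least $1000P$. An agent of $X$ at $a_0$ would then pay at least $100/101$, whereas $X$ can gather at $a_1$ for at most $1/10$ each. So all of $X$ is at $a_1$, and $s$ has signal $1$.

Lemma~\ref{lem:chain} now gives $p_s(f_{t^*})\le P$. An agent of $Z$ at $g$ pays at least $10^9P/(10^8+10^4)>9P$ and can move to $f_{t^*}$, a contradiction.
\end{proof}

\section{Coalitional Dynamics: The Convergence Threshold}\label{sec:dyn}

\begin{theorem}\label{thm:dyn}
Let $\alpha\ge1$. All sequences of $\alpha$-deviations are finite in every Facility Location game if and only if $\alpha\ge e$. For $\alpha<e$ a cycle exists already in an unweighted game.
\end{theorem}

Sufficiency is due to~\cite{HT08}, and we recall the argument. An agent of unit cost zero keeps that cost forever, so along a cycle such agents can be left out of the sum $\sum_iw_i\ln\pi_i(s)$. The members of a deviating coalition $I$ lower this sum by more than $W(I)\ln\alpha$. If weight $L$ leaves a facility whose non-members weigh $B$, these non-members raise the sum by at most $B\ln(1+L/B)\le L$. For $\alpha\ge e$ the sum strictly decreases, so there is no cycle.

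For necessity we arrange that coalitions form all at once and dissolve one agent at a time. This raises the costs of almost all agents exponentially. We then spend part of that increase on raising the costs of the others.

\begin{proof}[Proof of necessity]
Fix $a$ with $\alpha<a<e$. Since $m/(m!)^{1/m}\to e$, we can fix $m$ with
\[
\gamma:=\frac{m}{a\,(m!)^{1/m}}>1 .
\]
For a large integer $k$, the agents are the points $x=(x_0,\dots,x_k)\in\{1,\dots,m\}^{k+1}$. Initially each agent is alone at a \emph{home} facility, of cost $1$ and at distance $0$.

We define the other facilities together with the deviations. When a set $I$ with current costs $\pi_i>0$ \emph{regroups}, it moves to a facility used by no earlier move. With $\mu=\min_{i\in I}\pi_i$, this facility has cost $|I|\mu/a$ and distance $(\pi_i-\mu)/a$ from $i\in I$. Each member's cost is divided by exactly $a$, so the move is an $\alpha$-deviation. Members of minimum cost end at distance $0$. Any finite sequence of regroupings defines a game, with unspecified distances chosen arbitrarily. It suffices to make every cost exceed $a$, because a joint return home then closes the cycle.

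\emph{Raising most costs.} An \emph{$l$-line} is a set of $m$ agents that differ only in coordinate $l$. In stage $0$ every $0$-line regroups. In stage $l=1,\dots,k$ the $l$-lines regroup one at a time, in non-increasing order of their coordinate $x_{l-1}$. We claim that after stage $l$ each agent $x$ is at distance $0$ from the facility of its $l$-line, and pays
\begin{equation}\label{eq:lines}
a^{-(l+1)}\prod_{j<l}\frac m{x_j}.
\end{equation}
This holds for $l=0$. When the $l$-line of $x$ is about to regroup, exactly $x_{l-1}$ agents remain at the facility of the $(l-1)$-line of $x$. So the cost of $x$ has grown by the factor $m/x_{l-1}$ since stage $l-1$. The result depends only on $x_0,\dots,x_{l-1}$, and is the same for all members of the $l$-line. Dividing by $a$ proves the claim.

Call an agent \emph{high} if it pays at least $\gamma^{k/2}$ after stage $k$, and \emph{low} otherwise. For a uniformly random agent, the terms $\ln(m/(ax_j))$ are independent and identically distributed with mean $\ln\gamma>0$. By (\ref{eq:lines}) and the law of large numbers, the fraction of low agents tends to $0$ as $k\to\infty$.

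Now let each agent in turn regroup alone. Departures never lower the costs of those that stay. Afterwards, therefore, all high agents pay at least $\gamma^{k/2}/a$, and all agents pay at least $a^{-(k+2)}$.

\emph{Raising the remaining costs.} Fix positive integers $q$ and $h$, independent of $k$, with $a^{2/q}<\gamma^{1/2}$ and $h+1\ge a^{q+1}$. For large $k$ we can give every low agent its own $h$ high agents as helpers. While a low agent pays at most $a$, repeat the following step: it regroups with its helpers, and then each helper in turn regroups alone.

Provided that the helpers pay more than $a$ before a step, the low agent is at distance $0$ from the new facility and ends up alone there. Its cost is multiplied by $(h+1)/a\ge a^q$, and the cost of each helper is divided by at most $a^2$. So at most $(k+3)/q+1$ steps are needed. During that many steps the helpers pay at least
\[
\gamma^{k/2}\,a^{-3-2(k+3)/q},
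\]
which exceeds $a$ for large $k$. Thus the proviso always holds, and in the end every agent pays more than $a$.
\end{proof}

\section{Weighted Agents: Pure Equilibria}\label{sec:pure}

For exact pure equilibria, the triangle inequality does not affect existence.

\begin{lemma}\label{lem:metrize}
Every game can be transformed in polynomial time into a metric game with the same agents, weights and PNE. In the new game all distances between distinct nodes lie in $[1,2]$, and unit costs at the original nodes are at most $2$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $\eta(d(u_i,v)+\beta_v/w_i)\le1$ for all $i$ and $v$, and multiply all facility costs by $\eta$. Move agent $i$ to a new node of facility cost $3\sum_jw_j$, at distance $1+\eta d(u_i,v)$ from each original node $v$. Set all other distances between distinct nodes to $1$. Distances in $[1,2]$ satisfy the triangle inequality. A unit cost $\pi$ at an original node becomes $1+\eta\pi\le2$, and unit costs at the new nodes are at least $3$.
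\end{proof}

\begin{theorem}\label{thm:nopne}
For every $b>1$ there is a metric game with four agents, of weights $b,1,1,1$, that has no PNE.
\end{theorem}

\begin{proof}
By lemma~\ref{lem:metrize} we may ignore the triangle inequality. Take facilities $v_1,v_2,v_3$ of positive cost, with indices modulo $3$. Agent $i\in\{1,2,3\}$ may use $v_i$ and $v_{i-1}$, and agent $4$ only $v_3$. Agent $1$ has weight $b$.

Let $q_i$ be the price of $v_i$ when both $i$ and $i+1$ are there. Let $q_i+\lambda_i$ be its price with $i$ but not $i+1$, and $q_i+\varphi_i$ its price with $i+1$ but not $i$. Then
\[
\frac{\varphi_1}{\lambda_1}=\frac{1-\frac1{b+1}}{\frac1b-\frac1{b+1}}=b^2,\qquad
\frac{\varphi_2}{\lambda_2}=1,\qquad
\frac{\varphi_3}{\lambda_3}=\frac{\frac1{b+1}-\frac1{b+2}}{\frac12-\frac1{b+2}}=\frac2{b(b+1)}.
\]
The product of these ratios is $2b/(b+1)>1$; let $\theta$ be its cube root. Both $\lambda_i$ and $\varphi_i$ are proportional to $\beta_{v_i}$, so we can choose the facility costs such that $\varphi_{i-1}=\theta\lambda_i$ for all three $i$. Choose $M\ge\max_iq_i$, and $\varepsilon>0$ smaller than $q_1$ and than every $\varphi_{i-1}-\lambda_i$. Put $d(u_4,v_3)=0$ and, for $i\le3$,
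\[
d(u_i,v_{i-1})=M-q_{i-1},\qquad d(u_i,v_i)=M-q_i+\varepsilon .
\]
At $v_i$, the unit cost of agent $i$ is $M+\varepsilon$ or $M+\varepsilon+\lambda_i$. At $v_{i-1}$ it is $M$ if agent $i-1$ is there, and $M+\varphi_{i-1}>M+\varepsilon+\lambda_i$ otherwise. In a PNE, therefore, $s_i=v_i$ holds exactly when $s_{i-1}\ne v_{i-1}$. This is impossible on a cycle of length three.
\end{proof}

\subsection{Deciding Existence}

One reduction applies to both of our counterexamples.

\begin{theorem}\label{thm:np}
The following problems are NP-complete.
\begin{enumerate}
\item[(a)] For fixed rational $\alpha\in[1,2)$: does a given unweighted two-choice game have an $\alpha$-SE?
\item[(b)] For fixed rational $b>1$: does a given metric game with weights in $\{1,b\}$ have a PNE?
\end{enumerate}
\end{theorem}

\begin{proof}
A PNE is easily verified. To verify an $\alpha$-SE, take for each node $v$ the set of agents not at $v$. Repeatedly delete an agent that would not gain a factor greater than $\alpha$ if the current set moved to $v$. No member of an $\alpha$-deviation to $v$ is ever deleted, so one exists exactly when the final set is non-empty. By lemma~\ref{lem:basic}(a), both problems are in NP.

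\emph{The gadget.} For (a), let $G$ be the game of theorem~\ref{thm:two-lb}, with its facility $g$. For (b), let $G$ be the two-choice game in the proof of theorem~\ref{thm:nopne}, with $g=v_1$. That proof needs only the strict inequalities $\varphi_{i-1}>\lambda_i$, so we can take its data rational. In both cases there are a profile $\sigma$ and a constant $Q$ such that $\sigma$ is a $1$-SE of $G$ whenever at least $Q$ outside agents of weight $1$ stay at $g$.

In case (b), put agents $1$ and $2$ at $g$. For large $Q$ they pay less than $M$, which they cannot do elsewhere. Let agent $3$ play a best response. In case (a), put $Y$ and $Z$ at $g$, which they will not leave if $Q$ is large. The other agents have only zero distances, and we assign them by the usual greedy rule. Repeatedly choose a facility minimizing its cost divided by the number of unassigned agents that can use it, and assign all of these agents to it. In a coalition moving to one facility, the member assigned first does not gain.

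\emph{The reduction.} Take a 3-CNF formula with $k$ clauses. By adding clauses $x\vee x\vee\bar x$ or $x\vee\bar x\vee\bar x$, we may assume that the two literals of each variable occur equally often. Let $K=3kQ$, and choose an integer $R=O(K)$ with $R/K>10+\beta_g$ and $2R/(R+K)>\alpha$, where $\alpha=1$ in case (b).

For each variable $x$ create facilities $h_x,h_{\bar x}$ of cost $R$, and $R$ \emph{variable agents} that may use both at distance $0$. For each clause create a copy of $G$. For each occurrence of a literal $\ell$ in a clause create $Q$ \emph{messengers}. They may use $h_{\bar\ell}$ at distance $0$, and that clause's copy of $g$ at distance $10$. Variable agents and messengers have weight $1$.

In an equilibrium the agents of a variable are not split. If they were, the less loaded of their two facilities would serve at most $(R+K)/2$ agents. In case (a) its variable agents would gain a factor of at least $2R/(R+K)$ by moving together, and in case (b) any one of them would gain by moving. Call $\ell$ true if the variable agents are at $h_\ell$. A messenger of a false literal $\ell$ can pay at most $1$ at $h_{\bar\ell}$, so it is not at $g$. The copy of $G$ for an unsatisfied clause would thus be isolated, and $G$ has no equilibrium. So the formula is satisfied.

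Conversely, take a satisfying assignment. Put the variable agents at the true literals, the messengers of true literals at their copies of $g$, and the other messengers at their literal facilities. Play $\sigma$ in each copy of $G$. A variable agent cannot gain in any coalition, because its two facilities have equally many potential users and its current one serves them all. Without variable agents, an empty literal facility has price at least $R/K>10+\beta_g$, so no messenger at a copy of $g$ gains. The other messengers pay at most $1$ and cannot gain either. By the choice of $\sigma$, the profile is a $1$-SE.

This proves (a), and (b) follows by lemma~\ref{lem:metrize}.
\end{proof}

\subsection{The Price of Stability}

\begin{theorem}\label{thm:pos}
Fix $b>1$. For all sufficiently large $n$, the supremum of the PoS over metric $n$-agent games with weights in $\{1,b\}$ that have a PNE lies between $n-4$ and $n$.
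\end{theorem}

\begin{proof}
Let $s^*$ be optimal. In a PNE agent $i$ pays at most $w_id(u_i,s_i^*)+\beta_{s_i^*}\le c(s^*)$ in total, which gives the upper bound.

For the lower bound, add to the non-metric game in the proof of theorem~\ref{thm:nopne} a facility $z$ at distance $0$ from all four agents. Make $\beta_z/(b+3)$ larger than all their unit costs at their other admissible facilities, so that there is still no PNE. Apply lemma~\ref{lem:metrize}; all facility costs are positive. Then attach a node $u$ of facility cost $D+1$, where $D>2$, with $d(u,v)=D+d(z,v)$ for all other nodes $v$. Place $n-4$ new agents of weight $1$ on $u$. The network remains metric.

If all agents choose $z$, its price tends to $0$ as $n$ grows. A new agent would pay at least $D+1$ anywhere else. An original agent is at distance $1$ from $z$, and its unit cost anywhere else exceeds $1$ by a fixed positive amount. So this profile is a PNE for all $n$ above a bound independent of $D$.

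In any PNE the original agents avoid $u$, because they can secure a unit cost of at most $2$. The new agents use only $u$ and $z$, because they pay at most $D+1$ at $u$ and more than that at any third node. They are not split between $u$ and $z$: of two identical agents at different facilities, one that pays at least as much as the other gains by joining it. They are not all at $u$ either, since the four original agents would then play a game without a PNE.

Hence every PNE costs at least $(n-4)D$. The optimum costs at most $D+1+2(b+3)$, and we let $D\to\infty$.
\end{proof}

\section{Weighted Metric Games: Approximate Strong Equilibria}\label{sec:metric}

A constant approximation factor restores both existence and efficiency, whatever the weights.

\begin{theorem}\label{thm:metric}
Let $\kappa\ge1$. In a weighted metric game, every profile $s$ minimizing
\[
\Phi_\kappa(s)=\sum_iw_id(u_i,s_i)+\kappa\sum_{v\in F_s}\beta_v
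\]
is an $\alpha$-SE for $\alpha=\max\{1+\kappa,\,1+2/\kappa\}$, and costs at most $\kappa$ times the optimum.
\end{theorem}

\begin{proof}
For an optimum $s^*$ we have $c(s)\le\Phi_\kappa(s)\le\Phi_\kappa(s^*)\le\kappa c(s^*)$. Suppose that a coalition $I$ has an $\alpha$-deviation to a node $z$, as in lemma~\ref{lem:basic}(a). Write $d_i=d(u_i,s_i)$, $d_i'=d(u_i,z)$ and $q=\beta_z/(W_s(z)+W(I))$. Then
\begin{equation}\label{eq:block}
d_i+p_s(s_i)>\alpha(d_i'+q)\qquad(i\in I).
\end{equation}
We lower $\Phi_\kappa$ by moving $I$, and possibly further agents, to $z$. Opening $z$, if it is closed, adds $\kappa qW(I)$. Consider a facility $v$ that serves a non-empty part $I_v$ of $I$, and let $p=p_s(v)$. It suffices to save more than $\kappa qW(I_v)$ at each such $v$.

\emph{Case 1: $d(v,z)>\kappa p$.} Move only $I_v$. For $i\in I_v$ the triangle inequality gives $p<(d_i+d_i')/\kappa$. By (\ref{eq:block}) and the choice of $\alpha$,
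\[
\Bigl(1+\frac1\kappa\Bigr)d_i>\Bigl(\alpha-\frac1\kappa\Bigr)d_i'+\alpha q\ge\Bigl(1+\frac1\kappa\Bigr)(d_i'+\kappa q).
\]
So $d_i-d_i'>\kappa q$ for every $i\in I_v$.

\emph{Case 2: $d(v,z)\le\kappa p$.} Move all agents at $v$, which closes it. The saving is
\[
\sum_{j:\,s_j=v}w_j\,(d_j+\kappa p-d_j').
\]
Every term is non-negative, because $d_j'\le d_j+d(v,z)$. For $i\in I_v$, inequality (\ref{eq:block}) gives $d_i+\kappa p\ge d_i+p>d_i'+\kappa q$.

In both cases the saving exceeds $\kappa qW(I_v)$, contradicting the minimality of $s$.
\end{proof}

\begin{corollary}
For $1+\sqrt2\le\alpha\le3$, every weighted metric game has an $\alpha$-SE of cost at most $2/(\alpha-1)$ times the optimum. Every social optimum of such a game is a $3$-SE, and the factor $3$ is tight even for unweighted agents.
\end{corollary}

\begin{proof}
Take $\kappa=2/(\alpha-1)$, and note that $\Phi_1=c$. For tightness take a path $v,u,z$ with edge lengths $1$ and $1+\varepsilon$. Place $k$ agents on $v$ and one on $u$. Let $\beta_v=2k$ and $\beta_z=0$, and let $\beta_u$ be very large. The unique optimum serves everyone at $v$. The agent on $u$ pays $1+2k/(k+1)$, and could pay $1+\varepsilon$ at $z$.
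\end{proof}

\subsection{The Strong Price of Anarchy}

\begin{theorem}\label{thm:spoa}
For every $\alpha\ge1$, the supremum of the SPoA over weighted metric games that have an $\alpha$-SE equals
\[
\mathcal R(\alpha)=\alpha\left(1+\max_{U\ge\alpha}\frac{(1+\alpha)\ln U}{U+1-\alpha\ln(U/\alpha)}\right).
\]
The supremum is the same for unweighted agents on tree metrics.
\end{theorem}

Numerically, $\mathcal R(1)\approx1.77$ and $\mathcal R(e)\approx6.48$.

\begin{proof}
Write $t^+=\max\{t,0\}$, and define
\[
\xi(U)=\frac1{1+\alpha}\int_0^U\Bigl(1-\frac\alpha t\Bigr)^+dt .
\]
Then $\xi(U)=0$ for $U\le\alpha$, and $1+\xi(U)=(U+1-\alpha\ln(U/\alpha))/(1+\alpha)$ for $U\ge\alpha$. So $\mathcal R(\alpha)$ is the maximum over $U>0$ of $\alpha\bigl(1+(\ln U)^+/(1+\xi(U))\bigr)$.

\emph{Upper bound.} Let $s$ be an $\alpha$-SE. Fix a facility $v$ of an optimum, with cost $\beta$ and set of users $S$. For $i\in S$ put $x_i=d(u_i,v)$ and $y_i=\pi_i(s)/\alpha-x_i$. It suffices to prove
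\begin{equation}\label{eq:star}
\alpha\sum_{i\in S}w_i(x_i+y_i)\le\mathcal R(\alpha)\Bigl(\beta+\sum_{i\in S}w_ix_i\Bigr).
\end{equation}
Number the agents of $S$ so that $y_1\ge y_2\ge\cdots$. We may assume $y_1>0$, since $\mathcal R(\alpha)\ge\alpha$. Let $W_j=w_1+\dots+w_j$. Lemma~\ref{lem:basic}(b), applied to the first $j$ agents, gives $y_j\le\beta/W_j$. In particular $\beta>0$.

By choosing $s_j$, agent $1$ would have a unit cost of at most $x_1+x_j+\pi_j(s)$. This also holds if it is already there. Hence $y_1\le x_j+\pi_j(s)=(1+\alpha)x_j+\alpha y_j$.

For $t\in(W_{j-1},W_j]$ these two inequalities imply
\[
y_j\le\min\Bigl\{y_1,\frac\beta t\Bigr\},\qquad x_j\ge\frac1{1+\alpha}\Bigl(y_1-\frac{\alpha\beta}t\Bigr)^+ .
\]
Integrate over $t\in(0,W(S)]$ and put $U=y_1W(S)/\beta$. We obtain $\sum w_jy_j\le\beta(1+(\ln U)^+)$ and $\sum w_jx_j\ge\beta\xi(U)$. Therefore
\[
\frac{\sum w_j(x_j+y_j)}{\beta+\sum w_jx_j}\le1+\frac{\beta(\ln U)^+}{\beta+\sum w_jx_j}\le1+\frac{(\ln U)^+}{1+\xi(U)},
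\]
which proves (\ref{eq:star}).

\emph{Lower bound.} Fix $U\ge\alpha$ and a large integer $B$. Take $\lfloor UB\rfloor$ unweighted agents, and put
\[
y_j=\min\Bigl\{1,\frac Bj\Bigr\},\qquad x_j=\frac{(1-\alpha y_j)^+}{1+\alpha}+\frac1B .
\]
The tree has a center $v$ of facility cost $B$, and a path $v,u_j,z_j$ for each agent $j$, with edge lengths $x_j$ and $\alpha(x_j+y_j)$. Agent $j$ resides on $u_j$. The node $u_j$ has a very large facility cost, and $z_j$ is free.

The profile $s_j=z_j$ is an $\alpha$-SE. If a coalition $I$ moves to $v$, its member $j$ of largest index has $y_j\le B/|I|$, and gains a factor of at most $\alpha$. If agent $i$ moves to $z_j$ with $j\neq i$, it pays $x_i+(1+\alpha)x_j+\alpha y_j\ge x_i+1\ge x_i+y_i$, and again gains a factor of at most $\alpha$.

This profile costs $\alpha\sum_j(x_j+y_j)$, while serving everyone at $v$ costs $B+\sum_jx_j$. As $B\to\infty$ we have $\frac1B\sum_jy_j\to1+\ln U$ and $\frac1B\sum_jx_j\to\xi(U)$. The ratio tends to $\alpha\bigl(1+\ln U/(1+\xi(U))\bigr)$.
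\end{proof}

\section{Open Problems}

The main remaining question is the existence threshold for $\alpha$-SE with unrestricted choices, which lies in $[2,e]$. By theorem~\ref{thm:two-ub}, a better lower bound needs agents with three or more admissible facilities. By theorem~\ref{thm:dyn}, a better upper bound cannot come from a function that decreases under every $\alpha$-deviation. On metric networks we do not know whether $1+\sqrt2$ can be lowered, or attained in polynomial time. The best approximation factor for pure equilibria of weighted agents is also open. It exceeds $1$ by theorem~\ref{thm:nopne}, since that game has finitely many profiles.

\end{document}
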